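# The Inclusion Depth of Finite Interleaving with Repeated Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An interleaving expression is generalized when it is replaced by one with strictly more traces. We ask how many times in succession this can happen over a fixed multiset of $k$ actions. This number is also the optimal mind change bound for identifying such expressions from positive examples. We prove that it is at most $4k^5$ for every alphabet, and that it can be $\Omega(k^2\log k)$ with only two distinct actions. The bound $(k^2-k)/2$ suggested by Ross's digraph algorithm therefore fails, although it holds when no term repeats an action consecutively. The depth stays polynomial with synchronization. In contrast, identification by equivalence queries needs exponentially many queries, and deciding whether one expression generalizes another is $\Pi_2^p$-complete. It follows that no finite set of laws generates all the inclusions unless the polynomial hierarchy collapses.

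**Key words:** inductive inference, mind changes, inclusion depth, interleaving, shuffle, synchronization, equivalence queries.

## 1 Introduction

A learner that sees only positive examples can be led through every language in an increasing chain. The length of the longest chain in a class, its *inclusion depth*, is thus a limit on how stable any inference method can be [10].

Ross [13] studied the inference of expressions $w_1\parallel\cdots\parallel w_m$, whose terms are words over a fixed multiset of $k$ actions. His algorithm numbers the occurrences of each action and keeps a digraph of the precedences common to all examples. At most $(k^2-k)/2$ examples can delete an arc, and this bounds the length of a productive session. When actions repeat, however, an expression can be generalized without losing an arc. The traces of $aba\parallel b$ are $abab$, $abba$ and $baba$. The expression $ab\parallel ba$ has the further trace $baab$, but the same digraph. How long, then, can a sequence of generalizations be? Is it still quadratic, or even polynomial? To our knowledge this question has not been considered, and counting expressions gives only an exponential bound.

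Our main result is that the depth is polynomial but not quadratic: it lies between $\Omega(k^2\log k)$ and $4k^5$. The exact order is not determined. The upper bound is proved without classifying the inclusions, and there is reason to avoid such a classification, since we also show that inclusion is $\Pi_2^p$-complete.

Section 2 gives definitions and trace properties. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats mind changes, queries and the complexity of comparing hypotheses. Section 6 discusses earlier work and open problems.

## 2 Language definition and properties

### 2.1 Definition

Let $\Sigma$ be a multiset of $k$ actions, of which $\sigma\ge2$ are distinct. Let $n_c$ be the multiplicity of the action $c$. Synchronization sets are empty except in corollary 16.

**Definition 1** An *expression* $E=w_1\parallel\cdots\parallel w_m$ over $\Sigma$ is a multiset of words, its *terms*, which together use exactly $\Sigma$. Empty terms are ignored. A *parse* of a word $t$ by $E$ is a partition of the positions of $t$ into subsequences spelling $w_1,\ldots,w_m$. The words having a parse are the *traces* of $E$, and they form the set $\mathcal T(E)$. □

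**Definition 2** Write $E\le F$ if $\mathcal T(E)\subseteq\mathcal T(F)$, and $E<F$ if the inclusion is proper. A *chain* with $\ell$ *steps* is a sequence $E_0<\cdots<E_\ell$. The *depth* $h(\Sigma)$ is the greatest number of steps in a chain over $\Sigma$. □

The relation $\le$ is preserved when the same terms are added to both sides, and when an action is erased everywhere. A word is *unary* if it is a power of one action. A *run* of a word is a maximal unary factor.

**Theorem 3** (Berstel and Boasson [3]) *Two expressions over $\Sigma$ have the same traces if and only if they have the same multiset of non-unary terms.* □

### 2.2 Trace properties

We measure traces by fitting them into a periodic sequence of slots.

**Definition 4** A *cycle* is a sequence $\tau=\tau_0\tau_1\cdots$ of period $\sigma$ whose first $\sigma$ entries are the distinct actions. Its indices are called *slots*. A *placement* of a word $w$ is a sequence $z$ of nonnegative integers with $w=\tau_0^{z_0}\tau_1^{z_1}\cdots$. The *prompt* placement $r(w)$ puts each letter in turn into the earliest possible slot. The *late* placement is the prompt one moved $\sigma$ slots to the right. □

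The nonzero entries of $r(w)$ are the run lengths of $w$, and consecutive runs are fewer than $\sigma$ slots apart. Put $K=k\sigma$. The prompt placement of any term uses only slots below $K$.

**Definition 5** For $j\ge0$, let $y_j(z)=z_j+z_{j-\sigma}+z_{j-2\sigma}+\cdots$ be the number of letters $\tau_j$ placed in slots up to $j$. Given $\theta\ge0$ and $\mu=(\mu_1,\ldots,\mu_K)\ge0$, the *value* of $z$ is
$$V(z)=\sum_{j=1}^K\mu_jy_j(z)-\theta z_0 .$$
Let $H_E(\theta,\mu)$ be the greatest value of a placement of a trace of $E$. □

Clearly $E\le F$ implies $H_E\le H_F$. We write $\mu\cdot r=\sum_{j=1}^K\mu_jr_j$, which omits slot 0. The unit vectors are $e_j$, and $\mathbf 1$ is their sum.

**Lemma 6** *Let $w$ be a term and $r=r(w)$.*

*(i) Every placement $z$ of $w$ has $y_j(z)\le y_j(r)$ for all $j\ge0$.*

*(ii) The greatest value of a placement of $w$ is $\sum_{j=1}^K\mu_jy_j(r)-\min(\theta r_0,\ \mu\cdot r)$.*

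*(iii) Let $\theta,\mu_1,\ldots,\mu_J$ be positive. In slots $0,\ldots,J$, every optimal placement agrees with the prompt placement if $r_0=0$ or $\theta r_0<\mu\cdot r$. It agrees there with the late placement if $\theta r_0>\mu\cdot r$.*

**Proof:** By induction along $w$, no letter is placed earlier in $z$ than in $r$. This gives (i), and shows that $V(z)\le V(r)$ when $z_0=r_0$.

Suppose $z_0<r_0$. The last letter of the first run is then in slot $\sigma$ or later. By the same induction, no subsequent letter is placed earlier than in the late placement. For $j\ge1$, the letters of the first run can count towards $y_j$ only when $\sigma$ divides $j$, and then they all count in the late placement. Hence $y_j(z)$ is at most its value for the late placement, which is $y_j(r)-r_j$. The late placement leaves slot 0 empty, so its value is at least $V(z)$. Comparing the prompt and late values gives (ii).

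Under the hypotheses of (iii), equality in either comparison determines $z_0,y_1(z),\ldots,y_J(z)$. These in turn determine $z_0,\ldots,z_J$. □

**Lemma 7** *The placements of traces of $E$ are exactly the sums of one placement of each term. Consequently, with $Y_j(E)=\sum_{w\in E}y_j(r(w))$,*
$$H_E(\theta,\mu)=\sum_{j=1}^K\mu_jY_j(E)-\sum_{w\in E}\min\big(\theta r_0(w),\ \mu\cdot r(w)\big).\tag{1}$$
*Moreover, $E\le F$ implies $Y_j(E)\le Y_j(F)$ for all $j\ge0$.*

**Proof:** A parse of a placed trace gives a placement of each term. Conversely, placed terms can be emitted slot by slot to form a trace. Equation (1) now follows from lemma 6(ii). By lemma 6(i), $Y_j(E)$ is the maximum of $y_j$ over placements of traces of $E$, so it is monotone. □

## 3 A polynomial bound on inclusion depth

### 3.1 The problem

We want a few integer quantities, each of polynomial range, such that every generalization increases one of them. The functions $H_E$ are not enough, since they cannot tell $aabb$ from $ab\parallel ab$. The next definition describes what they miss.

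**Definition 8** Let $u^{[x]}$ be the word $u$ with each letter repeated $x$ times. Every term is uniquely $u^{[x]}$, where the run lengths of $u$ have greatest common divisor 1. We call $u$ its *root* and $x$ its *thickness*. Let $\lambda_u(E)$ be the multiset of thicknesses of the terms of $E$ with root $u$, and let $s_u(E)$ be its sum. Expressions $E$ and $F$ are *similar* if $s_u(E)=s_u(F)$ for every root $u$. □

Since both expressions use $\Sigma$, similarity need only be checked for non-unary roots. Steps between dissimilar and similar expressions are counted separately.

### 3.2 Steps between dissimilar expressions

There are exponentially many roots. For *comparable* expressions, however, $K+1$ choices of $\mu$ control all the roots with a given first letter.

**Lemma 9** *Let $E\le F$, fix a cycle, and put $\Delta=H_F-H_E$. Suppose $\Delta(\theta,e_j)=0$ for all $\theta\ge0$ and $1\le j\le K$. Then*
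$$\Phi(\mu):=2\int_0^\infty\Delta(\theta,\mu)\,d\theta=\sum_{w\in F}\frac{(\mu\cdot r(w))^2}{r_0(w)}-\sum_{w\in E}\frac{(\mu\cdot r(w))^2}{r_0(w)},\tag{2}$$
*where the sums are over terms beginning with $\tau_0$. If also $\Phi(\mathbf 1)=0$, then $s_u(E)=s_u(F)$ for every non-unary root $u$ beginning with $\tau_0$.*

**Proof:** For each such root put
$$\xi(u)=\frac{(r_1(u),\ldots,r_K(u))}{r_0(u)},\qquad \nu(u)=r_0(u)\big(s_u(F)-s_u(E)\big).$$
The vectors $\xi(u)$ are nonzero. They are distinct, because $r(u)$ is the primitive integer vector proportional to $(1,\xi(u))$.

Taking $\theta=0$ in the hypothesis gives $Y_j(E)=Y_j(F)$ for $1\le j\le K$. Hence, by (1),
$$\Delta(\theta,\mu)=-\sum_u\nu(u)\min\big(\theta,\ \mu\cdot\xi(u)\big).$$
Taking $\mu=e_j$ and $\theta$ large gives $\sum_u\nu(u)\xi(u)=0$. Therefore
$$\Delta(\theta,\mu)=\sum_u\nu(u)\max\big(0,\ \mu\cdot\xi(u)-\theta\big),\tag{3}$$
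and integration gives (2).

Thus $\Phi$ is a quadratic form. It is nonnegative for $\mu\ge0$, because $\Delta\ge0$. Its diagonal coefficients $\Phi(e_j)$ vanish, so each of its other coefficients equals some $\Phi(e_i+e_j)$ and is nonnegative. If $\Phi(\mathbf 1)=0$, all the coefficients vanish. Since $\Delta$ is continuous and nonnegative, it is then identically zero.

Suppose some $\nu(u)$ is nonzero. Choose a positive $\mu$ for which the numbers $\mu\cdot\xi(u)$ with $\nu(u)\ne0$ are distinct. For $\theta$ just below the largest of them, (3) has exactly one nonzero summand. This is a contradiction. □

**Theorem 10** *A chain has at most $4k^3$ steps between dissimilar expressions.*

**Proof:** For each action $c$, fix a cycle with $\tau_0=c$. For each $\mu\in\{e_1,\ldots,e_K,\mathbf 1\}$, put $B_\mu=\sum_j\mu_jn_{\tau_j}$ and
$$\Pi_{c,\mu}(E)=\{(s,v)\in\mathbb Z^2:\ 0\le s\le n_c,\ \ 0\le v\le B_\mu,\ \ v-\theta s\le H_E(\theta,\mu)\text{ for all }\theta\ge0\}.$$
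These sets can only grow along a chain. Each placement $z$ of a trace gives the point $(z_0,\sum_j\mu_jy_j(z))$ of $\Pi_{c,\mu}(E)$. Hence $H_E(\theta,\mu)$ is the maximum of $v-\theta s$ over this set. If a step changes none of the sets, lemma 9 applies for every $c$, and the two expressions are similar.

The points with $v=0$ are always present, since $H_E\ge0$. Also $\sum_jB_{e_j}=B_{\mathbf 1}=k^2$. The total number of points that can be added is therefore at most $\sum_c(n_c+1)\cdot2k^2\le4k^3$. □

### 3.3 Steps between similar expressions

Similar expressions differ only in how the thickness of each root is divided among terms. This division can be detected by counting the returns of a trace to an extreme level.

**Definition 11** Fix positive integers $p,q$. Give $a$ the weight $q$ and $b$ the weight $-p$. The *floor* of a word over $\{a,b\}$ is the least weight of a prefix, the empty prefix included. Cut the word after each prefix of that weight. The factors between consecutive cuts are its *arches*. The floor of an expression is the sum of the floors of its terms, and $\mathrm{Ar}(E)$ is the multiset of the lengths of all their arches. □

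Every arch has length at least 2, and $a^pb^q$ is a single arch. Cuts never fall inside a run. So passing from $v$ to $v^{[x]}$ multiplies the floor and all arch lengths by $x$.

**Lemma 12** *Let $E\le F$ be expressions over $\{a,b\}$ with the same floor. Then $|\mathrm{Ar}(E)|\le|\mathrm{Ar}(F)|$, and equality implies $\mathrm{Ar}(E)=\mathrm{Ar}(F)$.*

**Proof:** Form a trace of $E$ by running each term to its first cut, then running the arches one at a time, and then finishing the terms. Before and after each arch, the prefix of this trace has weight equal to the common floor. In a parse by $F$, every term must be at a cut at each of these moments. Thus each arch of $E$ is an interleaving of one or more whole arches of $F$, and no arch of $F$ is used twice. Both claims follow. □

The next lemma isolates the end of one root. A map on terms is applied to an expression term by term.

**Lemma 13** *Fix a similarity class and a non-unary root $u$ occurring in it. Let the last two runs of $u$ be $a^pb^q$. There are maps $\psi^-$ and $\psi^+$, from the terms with roots in the class to words over $\{a,b\}$, such that:*

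*(i) $\psi^\pm(v^{[x]})=\psi^\pm(v)^{[x]}$;*

*(ii) $\psi^-(u)$ is empty and $\psi^+(u)=a^pb^q$;*

*(iii) $\psi^-(v)=\psi^+(v)$ for every root $v\ne u$ of the class with no more runs than $u$;*

*(iv) $E\le F$ implies $\psi^\pm(E)\le\psi^\pm(F)$ for $E,F$ in the class.*

**Proof:** Take a cycle beginning with the first letter of $u$, and let $J$ be the last slot used by $r(u)$. Define $\xi(v)$ as in lemma 9 for all roots $v$ of the class beginning with $\tau_0$. Choose $\mu$ positive in coordinates $1,\ldots,J$ and zero in the others. A generic choice ensures that $\mu\cdot\xi(v)=\mu\cdot\xi(u)$ only when $\xi(v)$ and $\xi(u)$ agree in their first $J$ coordinates. Any such $v\ne u$ has more runs than $u$. Next choose
$$0<\theta^-<\mu\cdot\xi(u)<\theta^+$$
so that $[\theta^-,\theta^+]$ contains no other value of $\mu\cdot\xi(v)$.

Fix a sign and use the parameters $(\theta^\pm,\mu)$. By lemma 6(iii), all optimal placements of a term $w$ agree in slots $0,\ldots,J$. Let $\phi^\pm(w)$ be the suffix that they place after slot $J$. Let $\psi^\pm(w)$ be this suffix with all actions except $a$ and $b$ erased.

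The choice between prompt and late depends only on the root, which gives (i). The choice of parameters gives (iii). The root $u$ is prompt for $\theta^-$, so $\phi^-(u)$ is empty. It is late for $\theta^+$, so $\phi^+(u)$ consists of the runs whose prompt slots lie in $(J-\sigma,J]$. These runs have distinct actions and include the last two. This proves (ii).

For (iv), add the optimal placements of all the terms in slots $0,\ldots,J$. By similarity, the sum $z^*$ is the same for $E$ and $F$. The value $V$ depends only on these slots, so $H_F(\theta^\pm,\mu)=V(z^*)$. Let $t$ be a trace of $\phi^\pm(E)$. Then
$$\tau_0^{z_0^*}\cdots\tau_J^{z_J^*}\,t$$
is a trace of $E$, and hence of $F$. Give it a placement extending $z^*$, and parse it by $F$. The total value is optimal, so every term of $F$ is optimally placed. Therefore $t$ is a trace of $\phi^\pm(F)$. Erasing the other actions gives (iv). □

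**Theorem 14** *A chain within one similarity class has at most $k^2/2$ steps.*

**Proof:** For each non-unary root $u$ of the class, take the maps $\psi_u^\pm$ of lemma 13, and measure arches with the corresponding $a,b,p,q$. Put
$$\Psi(E)=\sum_u\Big(|\mathrm{Ar}(\psi_u^-E)|+|\mathrm{Ar}(\psi_u^+E)|\Big).$$
There are at most $k/2$ such roots, and each count is at most $k/2$. Thus $0\le\Psi\le k^2/2$.

Let $E<F$ lie in the class. By lemma 13(i) and similarity, $\psi_u^\pm E$ and $\psi_u^\pm F$ have the same floor. By lemmas 13(iv) and 12, no count decreases. Suppose $\Psi(E)=\Psi(F)$. Then $\mathrm{Ar}(\psi_u^\pm E)=\mathrm{Ar}(\psi_u^\pm F)$ for every $u$ and both signs.

Since $E<F$, some non-unary root has $\lambda_u(E)\ne\lambda_u(F)$. Choose one with the most runs, and consider the signed multiset
$$\mathrm{Ar}(\psi_u^+E)-\mathrm{Ar}(\psi_u^-E),$$
which is unchanged when $E$ is replaced by $F$. Roots with more runs than $u$ contribute equally for $E$ and $F$. The remaining roots other than $u$ contribute nothing, by lemma 13(iii). The root $u$ contributes $\lambda_u(E)$ with every element multiplied by $p+q$. Hence $\lambda_u(E)=\lambda_u(F)$, a contradiction. So $\Psi$ increases at every step. □

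### 3.4 Depth analysis

**Theorem 15** *Every multiset $\Sigma$ of $k$ actions has $h(\Sigma)\le4k^5$.*

**Proof:** The steps counted in theorem 10 divide a chain into at most $4k^3+1$ chains of the kind in theorem 14. For $k\ge2$ the total is at most $4k^3+(4k^3+1)k^2/2\le4k^5$. □

Ross also allows a set $A$ of actions which all terms must perform together. For an expression without deadlock, the trace set then has the form
$$\mathcal T(E_0)\,\alpha_1\,\mathcal T(E_1)\cdots\alpha_s\,\mathcal T(E_s),\tag{4}$$
where $\alpha_i\in A$ and the $E_i$ are unsynchronized expressions with no action in $A$ [13, theorem 15].

**Corollary 16** *A chain of deadlock-free expressions with traces of length $k$ has $O(\sigma k^5)$ steps, even if each expression has its own synchronization set.*

**Proof:** Call an action *pinned* if it occupies the same positions in every trace. The actions in $A$ are pinned.

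Suppose $E_i$ in (4) has more than one trace. It then has at least two terms and two distinct actions. For each action $\alpha$ of $E_i$, some occurrence of $\alpha$ and some occurrence of another action lie in different terms. These two can be run consecutively in either order, so $\alpha$ is not pinned. Hence any $E_i$ containing a pinned action has a single trace, and (4) can be refined so that the $\alpha_i$ are exactly the occurrences of pinned actions.

The set of pinned actions can only shrink along a chain, so it changes at most $\sigma$ times. While it is constant, the factors in the refined form have fixed positions and lengths $k_i$. Each step enlarges some factor and shrinks none. There are at most $\sum_i4k_i^5\le4k^5$ such steps in succession. □

Call an expression *stutter-free* if no term has two equal adjacent letters. For these expressions, the count of precedences is restored by counting within terms.

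**Theorem 17** *Let $N(E)=\sum_{w\in E}\binom{|w|}{2}$. If $E<F$ are stutter-free, then $N(F)<N(E)$. Hence a chain of stutter-free expressions has at most $(k^2-k)/2$ steps.*

**Proof:** Given a cycle $\tau$, order the actions by $\tau_0<\cdots<\tau_{\sigma-1}$, and let $\bar\tau$ be the cycle of the reverse order. A letter in prompt slot $s$ contributes $k-\lfloor s/\sigma\rfloor$ to $\sum_{j=0}^{K-1}Y_j$. For the $i$th letter of a term, $\lfloor s/\sigma\rfloor$ is the number of descents among the first $i$ letters. The descent counts for the two orders add up to $i-1$. Thus
$$\sum_{j=0}^{K-1}\big(Y_j^{\tau}(E)+Y_j^{\bar\tau}(E)\big)=2k^2-N(E).$$
By lemma 7, $N(F)\le N(E)$.

Suppose equality holds. Then $Y_j(E)=Y_j(F)$ for every cycle and every $j$, the case $j\ge K$ being automatic. Since $Y_0$ counts the terms beginning with $\tau_0$, the two expressions have the same number $m$ of terms.

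Let $M_j$ count the terms with $r_0=r_j=1$. By (1), $H(\theta,e_j)=Y_j-\min(\theta,1)M_j$. Also, $Y_j-M_j$ is the quantity $Y_{j-1}$ for the cycle $\tau_1\tau_2\cdots$. So $E$ and $F$ have the same $M_j$, and the hypothesis of lemma 9 holds for every cycle.

Choose one cycle for each first action, and add the nonnegative numbers $\Phi(\mathbf 1)$. By (2), the sum is the difference between $F$ and $E$ in $\sum_w(|w|-1)^2=2N-k+m$, which is zero. Hence $E$ and $F$ are similar. All their terms have thickness 1, so $E=F$, a contradiction. □

## 4 A superquadratic chain

We now use two actions. Call $P_j=(ab)^j$ *thin* and $Q_j=(aabb)^j$ *thick*, with $P_0$ and $Q_0$ empty. Write $mw$ for $m$ interleaved copies of $w$. The chain alternates between two processes. One turns thick terms into thin ones very slowly. The other makes them thick again at the cost of four letters.

**Lemma 18** *For $j\ge1$:*

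*(i) $Q_j\le2P_j$;*

*(ii) $Q_{j+1}\parallel Q_{j-1}\le2Q_j$;*

*(iii) every trace of $2P_j$ is either $Q_j$ or a trace of $P_{j+1}\parallel P_{j-1}$.*

**Proof:** Part (i) is immediate. For (ii), follow a parse from left to right. The lead of the first term over the second, in letters emitted, goes from 0 to 8 in unit steps. At a moment when it is 4, exchange the unread suffixes of the two terms. This gives a parse by two copies of $Q_j$.

For (iii), if one copy ever leads by two letters, the same exchange gives $P_{j+1}$ and $P_{j-1}$. Otherwise the copies are level after every even number of letters, and the trace is $Q_j$. □

**Lemma 19** *For $j\ge1$,*
$$Q_{j+1}\parallel Q_{j-1}\parallel6P_j\ \le\ 2Q_j\parallel2P_{j+1}\parallel2P_{j-1}\parallel2P_j .$$

**Proof:** In a parse by the left side, group the six copies of $P_j$ into three pairs. Two pairs fall under the same alternative of lemma 18(iii). If both spell $Q_j$, apply lemma 18(i) to $Q_{j+1}$ and $Q_{j-1}$. If both are traces of $P_{j+1}\parallel P_{j-1}$, apply lemma 18(ii). Either way we obtain a parse by the right side. □

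Call this inclusion the *exchange at $j$*. Fix an even number $D\ge2$, and let $B$ be the interleaving of $Q_i\parallel6P_i$ for $1\le i\le D$.

**Lemma 20** *For $1\le j\le D$ and any expression $R$, there is a chain with $j(j+1)/2$ steps from $R\parallel B\parallel Q_j$ to $R\parallel B\parallel2P_j$.*

**Proof:** We leave $R$ untouched. An expression made of thin and thick terms and similar to $B\parallel Q_j$ is determined by the vector $v$, where $v_i$ counts the copies of $Q_i$ for $1\le i\le D$. It has at least $8-2v_i$ copies of $P_i$.

Put $e_0=0$. The exchange at $i$ adds $2e_i-e_{i+1}-e_{i-1}$ to $v$. It is available if $v_i\le1$, $v_{i+1}\ge1$, and either $i=1$ or $v_{i-1}\ge1$.

Starting from $v=\mathbf 1+e_s$, perform the exchanges at $s-1,s-2,\ldots,1$. Just before the exchange at $i$, the vector is $\mathbf 1+e_{s-1}+e_{i+1}-e_i$, so the exchange is available. At the end it is $\mathbf 1+e_{s-1}+e_1$. Now replace one $Q_1$ by $2P_1$. We have gone from $\mathbf 1+e_s$ to $\mathbf 1+e_{s-1}$ in $s$ steps, all strict by theorem 3. Do this for $s=j,j-1,\ldots,1$. □

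**Lemma 21** *Let $m,n\ge2$ be even, and let $R$ consist of at most $m$ thin terms whose indices sum to $n$. Then*
$$R\ \le\ aa\parallel bb\parallel Q_{j_1}\parallel\cdots\parallel Q_{j_{m/2+1}},$$
*where the $j_i$ sum to $n/2-1$ and differ by at most one.*

**Proof:** In a trace of $R$, let $a_i$ and $b_i$ be the $i$th occurrences of $a$ and $b$. In every prefix, the excess of $a$ over $b$ lies between 0 and $m$. Thus $a_i$ precedes $b_i$, and $b_i$ precedes $a_{i+m}$.

For $1\le i<n/2$, the subsequence $U_i=a_{2i-1}a_{2i}b_{2i}b_{2i+1}$ spells $aabb$. It ends before $U_{i+m/2+1}$ begins, whenever the latter exists. Grouping the $U_i$ by their indices modulo $m/2+1$ gives the thick terms. The unused letters are $a_{n-1},a_n,b_1,b_n$. □

**Theorem 22** *There are multisets $\Sigma$ of $k$ actions, two of them distinct, with $h(\Sigma)=\Omega(k^2\log k)$.*

**Proof:** Begin with $B\parallel DP_D$, which has $10D^2+8D$ letters. Put $m_i=D+2i$ and $n_i=D^2-2i$. After stage $i$, the expression will consist of $B$, some unary terms, and at most $m_i$ further thin terms with indices summing to $n_i$. This holds initially with $i=0$.

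For $1\le i\le D^2/4$, stage $i$ first applies lemma 21 to those further thin terms. This gives $m_i/2$ thick terms, possibly including empty ones, with indices at most $D$ and summing to $n_i/2$. Lemma 20 is then applied to each nonempty one. By the Cauchy–Schwarz inequality, the stage has at least
$$\frac12\cdot\frac{(n_i/2)^2}{m_i/2}\ \ge\ \frac{D^4}{16(D+2i)}$$
steps. The sum over all stages is at least $(D^4/32)\ln(D/2)$.

For a given $k$, take the largest admissible $D$ and pad every expression with the same unary term. The steps remain strict by theorem 3. □

## 5 Consequences for inference

### 5.1 Mind changes

A learner reads an infinite sequence listing exactly the traces of a target, with repetitions allowed. Its hypotheses must converge to an expression with those traces. A *mind change* replaces a hypothesis by one with different traces.

**Corollary 23** *The optimal worst-case number of mind changes for targets with $k$ actions lies between $\Omega(k^2\log k)$ and $4k^5$.*

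**Proof:** The optimum over $\Sigma$ is $h(\Sigma)$, by a standard argument [10]. Given a chain, present the traces of $E_0$ until the learner proposes them, then those of $E_1$, and so on. Each step forces a mind change. Conversely, let the learner adopt a hypothesis only when the set of examples seen is exactly its trace set. This learner converges, and its hypotheses form a chain. Now apply theorems 15 and 22. □

This bounds mind changes only. The learner in the proof may wait for very many examples.

### 5.2 Equivalence queries

In an *equivalence query* [1], the learner proposes an expression. The teacher either accepts it or returns a word on which it disagrees with the target. Polynomial depth does not make these dialogues short.

**Theorem 24** *For two distinct actions and $k=7s+3$, every learner using equivalence queries alone can be forced to make $\binom{2s}{s}-1$ rejected queries.*

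**Proof:** Put $n=2s+1$. For each $s$-element set $I\subseteq\{2,\ldots,n\}$, let $w_I$ be the product of $n$ factors, of which the $i$th is $aab$ for $i\in I$ and $ab$ otherwise. The candidate targets are
$$G_I=w_I\parallel a^{n-s}\parallel b^s.$$
The traces of $G_I$ are the words with $2n$ letters $a$ and $n+s$ letters $b$ that have $w_I$ as a subsequence. So every candidate has the traces $t_1=a^{n-s}(ab)^{n+s}$ and $t_2=(aab)^nb^s$. If a hypothesis $E$ misses one of these, the teacher returns it and eliminates no candidate.

Otherwise, each term of $E$ is a subsequence of $t_2$, so its prompt placement in the cycle $abab\cdots$ uses only the first $2n$ slots. The sum of these placements gives a trace
$$t=a^{x_1}b^{x'_1}\cdots a^{x_n}b^{x'_n}$$
of $E$. Since $t_1\in\mathcal T(E)$, we have $x_1\ge n-s+1$, and so $x_2+\cdots+x_n\le n-1+s$.

If $w_I$ is a subsequence of $t$, its $2n$ runs lie in the $2n$ displayed blocks in order. Then every $x_i\ge1$, and $x_i\ge2$ for $i\in I$. This forces $I=\{i\ge2:x_i=2\}$. Returning $t$ as a negative counterexample therefore eliminates at most one candidate. The teacher can continue as long as two candidates remain. □

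### 5.3 Comparing hypotheses

By theorem 3, equality of trace sets can be tested by sorting terms. Inclusion is much harder.

**Theorem 25** *Deciding $E\le F$, with the alphabet part of the input, is $\Pi_2^p$-complete. This holds even if all terms of $E$ but one are single letters.*

**Proof:** Inclusion says that every interleaving of the terms of $E$ has a parse by $F$, so the problem is in $\Pi_2^p$. We reduce from the truth of
$$\forall x_1\cdots x_p\ \exists x_{p+1}\cdots x_n\ (C_1\wedge\cdots\wedge C_m),$$
where each clause has three distinct literals [15]. The literals are used as actions, as are the other symbols below. Put
$$L=x_1\bar x_1\cdots x_n\bar x_n,\qquad C=c_1^3\cdots c_m^3,\qquad
M_i=\begin{cases}g_i\,\beta_i\,x_i\,d_i\,\alpha_i\,g_i\,\bar x_i\,d_i&i\le p,\\ d_i\,x_i\,\bar x_i\,d_i&i>p,\end{cases}$$
$$E=\big(L\,C\,M_1\cdots M_n\,\#^m\,C\big)\parallel g_1\parallel\cdots\parallel g_p .$$
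The terms of $F$ are as follows.

1. For each literal $\ell$, the *literal term* consisting of $\ell$ followed by the $c_j$ with $\ell\in C_j$, in increasing order.
2. For each clause, the terms $\#c_j$, $c_j$ and $c_j$.
3. For $i\le p$, the terms $x_ig_id_i$, $\bar x_id_i$, $g_i\beta_i$ and $\alpha_ig_i$.
4. For $i>p$, the terms $x_id_i$ and $\bar x_id_i$.

Each literal occurs twice in a trace of $E$: *early* in $L$, and *late* in some $M_i$. Suppose positions have been assigned to the terms of types 3 and 4. Call a literal *released* if its early occurrence is left for its literal term.

The assignment extends to a parse exactly when every clause contains a released literal. If $C_j$ has none, three literal terms and $\#c_j$ need four letters $c_j$ from the second $C$, which has only three. If every clause has one, let the released literal terms use the first $C$. The other literal terms and the terms $\#c_j$ then fit into the second, and the single letters take what remains.

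For $i>p$, the term taking the first $d_i$ must take an early literal. So at most one of $x_i,\bar x_i$ is released, and either one can be.

Suppose the formula is true, and take any trace of $E$. For $i\le p$, give the first of the three letters $g_i$ to $g_i\beta_i$ and the last to $\alpha_ig_i$. The middle one lies after $L$ and before the second $d_i$, and goes to $x_ig_id_i$. There are two cases.

- If it precedes the first $d_i$, let $x_ig_id_i$ take the early $x_i$ and the first $d_i$. Let $\bar x_id_i$ take the late $\bar x_i$ and the second $d_i$. This releases $\bar x_i$.
- Otherwise, let $x_ig_id_i$ take the late $x_i$ and the second $d_i$. Let $\bar x_id_i$ take the early $\bar x_i$ and the first $d_i$. This releases $x_i$.

The released literals give values to the universal variables. Release the existential literals of a satisfying extension. The trace then has a parse by $F$.

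Conversely, suppose $E\le F$, and fix values for the universal variables. Form a trace by inserting the single letter $g_i$ just after $\beta_i$ if $x_i$ is false, and just before $\alpha_i$ if it is true. In a parse by $F$, the terms $g_i\beta_i$ and $\alpha_ig_i$ must take the two letters $g_i$ of $M_i$, so $x_ig_id_i$ takes the inserted one.

If $x_i$ is false, this term must take the early $x_i$. If $x_i$ is true, it must take the second $d_i$, so $\bar x_id_i$ must take the early $\bar x_i$. Thus no false universal literal is released. The released literals meet every clause and extend to an assignment with the given universal values. Hence the formula is true. □

One might hope to derive all inclusions from laws such as those in lemmas 18 and 19. The depth bound makes this unlikely.

**Corollary 26** *Let $\mathcal R$ be a set of valid inclusions whose membership problem is in NP, such as the instances of finitely many laws with variables for words. Suppose every valid inclusion follows from $\mathcal R$ and the equivalences of theorem 3 by adding common terms and by transitivity. Then $\mathrm{NP}=\Pi_2^p$.*

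**Proof:** A derivation of $E\le F$ can be written as a sequence of steps, each an equivalence or a member of $\mathcal R$ with common terms added. Every expression in the sequence has $k$ letters. By theorem 15, at most $4k^5$ steps are strict. List these steps with their witnesses of membership in $\mathcal R$. Each gap in the list is an equivalence, which can be checked in polynomial time by theorem 3. Thus inclusion is in NP, and theorem 25 gives the result. □

## 6 Conclusion

An interleaving expression can be generalized only polynomially many times, whatever its alphabet and number of terms. The quadratic bound holds for stutter-free terms, and fails once runs of length two are allowed.

The closest earlier result on trace sets is the uniqueness theorem of Berstel and Boasson [3], which makes $\le$ a partial order up to the grouping of unary terms. Theorem 15 bounds the height of that order. Its proof uses only the easy direction of their theorem, and lemma 9 with the proof of theorem 14 recovers the other direction. Biegler, Daley and McQuillan [4] study algorithms for decomposing a language into a shuffle of words. The connection between inclusion depth and mind changes is developed by Luo and Schulte [10].

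Several ideas in the proofs come from elsewhere. The exchange of suffixes in lemma 18 is a form of the cell transfer that Lam and Pylyavskyy [9] apply to labelled chains. In our notation it gives $uvw\parallel v\le uv\parallel vw$. On thin terms this realizes the steps of the dominance order on partitions, whose longest chains have length $\Theta(k^{3/2})$ [8]. The passage from equal second moments to equal distributions in lemma 9 is a known principle for stochastically ordered random vectors [14, 5]. Theorem 24 uses Angluin's method of approximate fingerprints [2]. Query learning of the related shuffle ideals is studied in [12].

Recognizing the traces of an expression is NP-complete [16]. Comparison problems were known to be complete at the second level of the polynomial hierarchy for richer descriptions, namely labelled partial orders [7] and expressions with union, concatenation and interleaving [11]. Inclusions between shuffles of two words and finite automata are treated in [6]. Theorem 25 needs only interleavings of words on both sides.

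Three problems remain open. The first is the exact order of the depth, which we conjecture to be $k^2\log k$. The second is whether theorem 25 holds over a fixed alphabet. The third concerns Ross's own dialogue, in which every counterexample is a trace of the target. The teacher in theorem 24 uses negative counterexamples, and we do not know whether some learner can always finish the positive dialogue in polynomially many rounds.
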